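# Higher-order superefficiency and its exact cost in blind deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A batch estimator for blind deconvolution is called superefficient if, after training on $t$ samples, the zero-lag cross covariance of its outputs is $O(t^{-2})$. This paper treats higher orders and all lags together. The channel is noiseless and invertible, may be nonminimum-phase, and lies in a known class that fixes the order, signs and delays of the sources. The sources are i.i.d., with finite moments and nonzero kurtosis. For FIR channels of bounded length we attain covariance $O(t^{-m})$ for every $m$, with intersymbol interference $O(1/t)$. For channels of infinite length and Sobolev smoothness $\beta$, we attain every order $2\le m<\beta$, with interference of order $t^{m/\beta-1}$. For smooth light-tailed source densities, classes surrounding the identity channel, and estimators of bounded gain, we prove that the threshold $m=\beta$ is sharp and determine the smallest possible interference, including its constant.

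*Keywords:* Blind deconvolution; Semiparametric model; Superefficiency; Nonminimum-phase channel; Intersymbol interference; Minimax bound

## 1. Introduction

Blind deconvolution recovers independent signals that have passed through an unknown linear system, as is required in channel equalization, speech processing and seismology. Second-order statistics leave the phase of the system undetermined. Higher-order cumulants identify it for non-Gaussian sources, even when the system is nonminimum-phase [6,11,16,18]. Since the source distributions are unknown, the problem is semiparametric. Estimating functions and efficient estimators for instantaneous mixtures are developed in [2,5,13].

Amari [1] observed that the cross covariance of separated signals, averaged over the training data, can be much smaller than the mean squared error. Zhang, Amari and Cichocki [19] carried this idea to convolutive mixtures. Their Theorem 3 states that the batch estimator gives $E[y_i(k)y_j(k)]=O(t^{-2})$ for $i\ne j$ when the activation functions have zero mean. To our knowledge, this is the strongest published statement of its kind for deconvolution. It concerns one lag, and causal filters of fixed length whose products are truncated at that length. However, the outputs are defined only up to individual delays, so no lag is distinguished. Moreover, the inverse of a finite impulse response (FIR) channel usually has infinite length.

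Two lines of statistical work are close to our methods. Bias reduction by polynomial expansion and sample splitting is developed in [10,15] for estimating a given functional. Here we must control the mean of a quadratic expression in the estimator, whose first-order term is prescribed. Lower bounds on variance under a bias constraint are given in [7,8,12]. In particular, Derumigny and Schmidt-Hieber [7] establish the trade-off between integrated bias and integrated variance in the Gaussian white noise model. Our lower bound uses the same change-of-measure principle, and our tapering of long lags is of Pinsker's type [14].

This paper determines how far superefficiency extends. First, we construct a correction filter whose effect on the mean output spectrum is linear up to any prescribed order. For FIR channels it gives superefficiency of every order at all lags (Theorem 1). We then treat channels of infinite length, where order $m$ is attained for $2\le m<\beta$ (Theorem 2). Neither result requires symmetric sources or a known zero-mean activation function. Finally, under regularity conditions on the source densities and the channel class, we show that no estimator of bounded gain improves either the threshold or the limiting constant in the interference (Theorem 3). Our estimators differ from the one in [19], and the proofs do not use the results of that paper.

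**Nomenclature**

| Symbol | Meaning |
|---|---|
| $s,\ x,\ y$ | source, sensor and output signals |
| $H,\ \hat W$ | mixing filter and estimated demixing filter |
| $\mathcal H$ | channel class of smoothness $\beta$ and radius $R$ |
| $V$ | output covariance, accumulated over all lags |
| $\mathrm{ISI}$ | mean squared intersymbol interference |
| $\varphi_i,\ J_i$ | score and Fisher information of source $i$ |
| $P$ | linearizing correction filter |
| $\Gamma_d,\ \Gamma_\infty$ | attained and optimal interference constants |

## 2. Problem formulation

A filter is a series $A(z)=\sum_{p\in\mathbb Z}A_pz^{-p}$ with real $n\times n$ coefficients. We put $A^*(z)=A^{\rm T}(z^{-1})$ and call $A$ Hermitian if $A^*=A$. Let $|\cdot|$ be the Euclidean norm of a vector, matrix or array, and define

$$\|A\|_1=\sum_p|A_p|,\qquad \|A\|_2^2=\sum_p|A_p|^2,\qquad \|A\|_\infty=\sup_{|z|=1}\|A(z)\|_{\rm op}.$$

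The last norm is the *gain*. We have $\|A\|_\infty\le\|A\|_1$, $\|A\|_2\le\sqrt n\|A\|_\infty$ and $\|AB\|_2\le\|A\|_\infty\|B\|_2$. Truncation to the lags $|p|\le L$ is written $[A]_L$, and $A^{(\beta)}(z)=\sum_p|p|^\beta A_pz^{-p}$.

We observe $x(1),\dots,x(t)$, where

$$x(k)=\sum_{p\in\mathbb Z}H_p\,s(k-p).\tag{1}$$

Fix $K>1$. The following condition is assumed throughout.

**(A)** The variables $s_i(k)$ are independent, and their laws do not depend on $k$. They have mean zero, variance one and finite moments of all orders. The kurtoses $\chi_i=E[s_i^4]-3$ satisfy $1/K\le|\chi_i|\le K$.

The next condition is needed only for optimality.

**(B)** Each $s_i$ has a positive $C^2$ density $r_i$, and $E[e^{\lambda|s_i|}]<\infty$ for some $\lambda>0$. The derivative of the score $\varphi_i=-r_i'/r_i$ grows at most polynomially.

Logistic densities and finite Gaussian mixtures satisfy (B).

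### 2.1. Indeterminacy and channel classes

The data determine $H$ only up to $H\mapsto H\Pi$, where $\Pi$ permutes the sources, changes their signs and delays them. We therefore fix a set $\mathcal C$ of continuous filters with three properties. It is closed in $\|\cdot\|_\infty$. Its members satisfy $\|H\|_\infty,\|H^{-1}\|_\infty\le K$. No two distinct members are related by such a $\Pi$.

For large $K$, a small closed ball around any continuous invertible channel is such a set. A global example is obtained by combining the gain bounds with

$$H_{0,ii}\ge|H_{p,ij}|+1/K\qquad\text{for all }i\text{ and }(p,j)\ne(0,i).$$

This set contains a neighborhood of $I$. It also contains nonminimum-phase channels, such as $1+0.9z^{-1}-0.9z^{-2}$ when $n=1$ and $K=10$.

For $\beta>1$ and $R>0$, define the Sobolev class

$$\mathcal H=\{H\in\mathcal C:\ \|H^{(\beta)}\|_2<\infty,\ \ \|H^{-1}H^{(\beta)}\|_2\le R\}.\tag{2}$$

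On $\mathcal H$ we have $\|H^{(\beta)}\|_2\le KR$. Moser's inequality states that a smooth function of a bounded function $u$ has Sobolev norm at most $C(\|u\|_\infty)(1+\|u\|_{W^{\beta,2}})$ [17, Chapter 3]. Applied to matrix inversion, it gives $\|(H^{-1})^{(\beta)}\|_2\le C$. Hence, for $A=H$ and $A=H^{-1}$,

$$\|A\|_1\le C,\qquad\|A-[A]_L\|_2\le CL^{-\beta},\qquad \|A-[A]_L\|_1\le CL^{1/2-\beta}.\tag{3}$$

### 2.2. Performance measures

An *estimator* is a sequence of filters $\hat W$, computed from $x(1),\dots,x(t)$, whose gain is bounded by a constant independent of $t$ and of the data. With $G=\hat WH$, put

$$\mathrm{ISI}(H)=E\|G-I\|_2^2,\qquad S=E[GG^*].\tag{4}$$

If $y$ is the output of $\hat W$ on an independent copy of the sensor process, then $S_{p,ij}=E[y_i(k)y_j(k-p)]$. Fix a nonempty symmetric set $\mathcal P$ of ordered pairs $(i,j)$, and define

$$V(H)=\|S-I\|_{\mathcal P},\qquad \|A\|_{\mathcal P}^2=\sum_{p\in\mathbb Z}\sum_{(i,j)\in\mathcal P}A_{p,ij}^2 .\tag{5}$$

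The choice $\mathcal P=\{i\ne j\}$ measures all cross covariances. Taking all pairs also measures the departure of each output from unit white noise. An estimator is *superefficient of order $m$* on a class if $\mathrm{ISI}\to0$ and $V=O(t^{-m})$ uniformly on that class.

The covariance considered in [19] is the entry $S_{0,ij}$. Lemma 7 of that paper retains only the part of this entry that is quadratic in the estimation error. Definition (4) also retains the linear part, which is the bias, and does not truncate $\hat WH$.

All bounds below are uniform in $H$. Constants may depend on the class, the source laws and the fixed design parameters. We write $\|Y\|_{(q)}=(E|Y|^q)^{1/q}$. An event is *negligible* if its probability decays faster than every power of $t$. We write $Y\prec a_t$ if $\{|Y|>t^\sigma a_t\}$ is negligible for every $\sigma>0$. This holds if $\|Y\|_{(q)}=O(a_t)$ for every $q$, and it passes to maxima of polynomially many variables obeying a common bound.

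## 3. Score functions and weights

Suppose that $s_i$ takes more than $d$ values. Following Pham and Garat [13], let $\varphi_{i,d}$ be the unique polynomial of degree at most $d$ such that

$$E[\varphi_{i,d}(s_i)\pi(s_i)]=E[\pi'(s_i)]\quad\text{for all polynomials }\pi\text{ of degree at most }d.\tag{6}$$

Taking $\pi=1$, $s$ and $\varphi_{i,d}$ gives

$$E[\varphi_{i,d}]=0,\qquad E[s_i\varphi_{i,d}]=1,\qquad E[\varphi_{i,d}^2]=E[\varphi_{i,d}']=:J_{i,d}.\tag{7}$$

Thus $J_{i,d}\ge1$, with equality only if $\varphi_{i,d}(s)=s$. Equality holds for $d=1$. For $d\ge3$ it would imply $\chi_i=0$, so $J_{i,d}>1$.

Under (B), integration by parts gives (6) for $\varphi_i$ and every polynomial $\pi$. Hence $\varphi_{i,d}$ is an orthogonal projection of $\varphi_i$. The exponential moment makes the polynomials dense in $L^2(r_i)$, so $J_{i,d}\uparrow J_i:=E[\varphi_i^2]$.

The following weights are those of the uniform Cramér–Rao bound [8]. Write $\mathbf 1=(1,1)^{\rm T}$.

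**Lemma 1.** *For numbers $J_i,J_j>1$, let $\mathcal J=\begin{pmatrix}J_i&1\\1&J_j\end{pmatrix}$. For $0\le u\le1$ there is a vector $c=c_{ij}(u)$, continuously differentiable in $(u,J_i,J_j)$, such that*

$$|\mathbf 1-\mathcal Jc|=\sqrt2\,u,\qquad v_{ij}(u):=c^{\rm T}\mathcal Jc=c^{\rm T}\mathbf 1-\sqrt2\,u|c|.\tag{8}$$

*Exchanging $i$ and $j$ exchanges the components of $c$. Furthermore,*

$$v_{ij}(u)=\min\{g^{\rm T}\mathcal J^{-1}g:\ |g-\mathbf 1|\le\sqrt2\,u\}.\tag{9}$$

**Proof.** For $0\le\lambda\le1$, put $e=((1-\lambda)\mathcal J+\lambda I)^{-1}\mathbf 1$ and $c=(1-\lambda)e$. Then $\mathbf 1-\mathcal Jc=\lambda e$. Diagonalizing the positive definite matrix $\mathcal J$ shows that $\lambda|e|$ increases from $0$ to $\sqrt2$ with positive derivative. Choose $\lambda$ so that $\lambda|e|=\sqrt2u$. Both $c$ and $\mathbf 1-\mathcal Jc$ are nonnegative multiples of $e$, which gives (8). For $g$ in the disc,

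$$g^{\rm T}\mathcal J^{-1}g\ge2c^{\rm T}g-c^{\rm T}\mathcal Jc\ge v_{ij}(u),$$

with equality at $g=\mathcal Jc$. □

When $J_i=J_j=1$ we set $c=(1-u)\mathbf 1/2$, which also satisfies (8). Define

$$\Gamma=\frac12\sum_{(i,j)\in\mathcal P}\int_0^1v_{ij}(u^\beta)\,du>0.\tag{10}$$

We write $\Gamma_d$ for its value at the numbers $J_{i,d}$, and $\Gamma_\infty$ for its value at the Fisher informations. Under (B), $\Gamma_d\to\Gamma_\infty$ by continuity. If all the numbers equal $J$, then $v_{ij}(u)=2(1-u)^2/(J+1)$ and

$$\Gamma=\frac{2\beta^2\,|\mathcal P|}{(J+1)(\beta+1)(2\beta+1)}.\tag{11}$$

## 4. Preliminary estimation

A *monomial* is a process of the form $s_{l_1}(k-p_1)\cdots s_{l_\nu}(k-p_\nu)$, with $\nu\ge0$ bounded by a fixed number. Under (B), factors $\varphi_l(s_l(k-p))$ are also allowed. A *Volterra process* $\xi(k)$ is a linear combination of monomials with absolutely summable coefficients. We denote the sum of their moduli by $\|\xi\|_{\rm v}$. This quantity is submultiplicative, and centering increases it by at most a constant factor.

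**Lemma 2.** *For zero-mean Volterra processes $\xi,\zeta$, finite arrays $w$, and $q\ge2$,*

$$\begin{aligned}\Big\|\sum_kw_k\xi(k)\Big\|_{(q)}&\le C_q|w|\,\|\xi\|_{\rm v},\\ \Big\|\sum_{k,l}w_{kl}\big(\xi(k)\zeta(l)-E[\xi(k)\zeta(l)]\big)\Big\|_{(q)}&\le C_q|w|\,\|\xi\|_{\rm v}\|\zeta\|_{\rm v}.\end{aligned}\tag{12}$$

The proof is given in Appendix A.1. By Bernstein's inequality, the gain of a filter $A$ with lags $|p|\le t$ is at most twice its maximum on a grid of $O(t)$ frequencies. Using high moments, we obtain the implication

$$\sup_{|z|=1}\|A(z)\|_{(q)}=O(a_t)\ \text{ for all }q\quad\Longrightarrow\quad\big\|\,\|A\|_\infty\big\|_{(q)}=O(t^\sigma a_t)\ \text{ for all }q,\sigma>0.\tag{13}$$

Let $T(H,\chi)$ be the array of all second and fourth cumulants of $x$, indexed by sensors and by lags relative to the first argument.

**Lemma 3.** *There are Lipschitz maps $\Phi_1,\Phi_2$, from square-summable arrays to filters with the norm $\|\cdot\|_2$, such that*

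$$\Phi_1(T(H,\chi))=H,\qquad\Phi_2(T(H,\chi))=H^{-1}$$

*for all $H\in\mathcal H$ and all $\chi$ allowed by (A). The entries of $T(H,\chi)$ with some lag exceeding $L$ in modulus have total Euclidean norm $O(L^{-\beta})$.*

The proof is given in Appendix A.2.

## 5. Linearizing correction

Multiplying a demixing filter by $I-\frac12U$ changes the output spectrum by $-U$ to first order. The next lemma completes any such correction so that the higher-order changes have zero mean, up to a prescribed degree.

**Lemma 4.** *For each $M\ge2$ there is a real polynomial in the noncommuting variables $U^1,D^1,\dots,U^M,D^M$,*

$$P=I-\tfrac12\bar U+P_2+\dots+P_M,\qquad\bar U=\frac1M\sum_{a=1}^MU^a,\tag{14}$$

*with $P_\nu$ homogeneous of degree $\nu$, that has the following property. If $(U^a,D^a)$ are i.i.d. pairs of Hermitian random filters and $\rho=\|U^1\|_\infty+\|D^1\|_\infty$, then*

$$\big\|E[P(I+ED^1)P^*]-(I+ED^1-EU^1)\big\|_\infty\le C_M\,E[\rho^{M+1}+\rho^{2M+1}].\tag{15}$$

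**Proof.** Let $D^0$ be an independent copy of $D^1$. The first expectation in (15) equals $E[P(I+D^0)P^*]$. Put $P_0=I$ and $P_1=-\bar U/2$. The terms of degree at most one in $P(I+D^0)P^*$ are then $I+D^0-\bar U$.

Suppose that $P_0,\dots,P_{\nu-1}$ are defined, where $2\le\nu\le M$. The part of degree $\nu$ is $P_\nu+P_\nu^*+Q_\nu$, where $Q_\nu$ is Hermitian and already determined. Each word of $Q_\nu$ has at most $M$ letters. If it contains $D^0$, some superscript $a\in\{1,\dots,M\}$ is therefore absent from it. Replace $D^0$ by $D^a$, with the smallest such $a$. This preserves the law of the word.

The resulting polynomial $\tilde Q_\nu$ does not involve $D^0$, and $E\tilde Q_\nu=EQ_\nu$. Set $P_\nu=-\tilde Q_\nu/2$. The part of degree $\nu$ now has mean zero. The remaining words have degrees between $M+1$ and $2M+1$, and Hölder's inequality gives (15). □

## 6. Superefficiency for FIR channels

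**Theorem 1.** *Assume (A), and fix $L_0$ and $m$. There is an estimator, not depending on the source distributions, such that*

$$V(H)=O(t^{-m}),\qquad\mathrm{ISI}(H)=O(1/t)$$

*uniformly over all $H\in\mathcal C$ with $H_p=0$ for $|p|>L_0$. Here $\mathcal P$ may be the set of all pairs.*

**Proof.** These channels lie in a class (2) with $R$ large enough. Take $M\ge\max(2,2m)$. Cut the record into blocks $0,\dots,M$ of equal length proportional to $t$, separated by gaps longer than $2L_0$. The blocks are i.i.d.

From block $0$, compute the sample cumulants $\hat T$ with lags up to $2L_0$, setting the others to zero. Put $\hat H=[\Phi_1(\hat T)]_{L_0}$. By Lemmas 2 and 3, $\|\hat H-H\|_\infty=O(t^{-1/2})$ in every moment norm. Let $W^0=\hat H^{-1}$ if this filter exists and has gain at most $2K$, and let $W^0=0$ otherwise. The second case is negligible, so $\|W^0H-I\|_\infty=O(t^{-1/2})$ in every moment norm.

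The sample covariances of block $a\ge1$, with lags up to $2L_0$, give an unbiased Hermitian estimate $\hat f^a$ of $HH^*$. Put

$$U^a=D^a=W^0\hat f^aW^{0*}-I.$$

Then $\rho=O(t^{-1/2})$ in every moment norm. Conditionally on block $0$, the pairs are i.i.d. and $I+D^1$ has mean $W^0HH^*W^{0*}$. By Lemma 4, the filter $\hat W=PW^0$ satisfies

$$\|S-I\|_\infty=O(t^{-(M+1)/2}).$$

By (14), $\|\hat WH-I\|_\infty=O(t^{-1/2})$ in every moment norm. Finally, replace $\hat W$ by zero if its gain exceeds $2K$. This event is negligible, so both bounds persist by the Cauchy–Schwarz inequality. □

## 7. Superefficiency for channels of infinite length

Let $2\le m<\beta$ and $\varepsilon_0>0$. The target covariance and the associated length are

$$\varepsilon=\varepsilon_0t^{-m},\qquad N=(2R/\varepsilon)^{1/\beta},\qquad u_p=(|p|/N)^\beta.\tag{16}$$

Put $\gamma=1-m/\beta$, so that $N/t$ is of order $t^{-\gamma}$, and define

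$$N_0=t^{3\gamma/(5\beta)},\quad N_1=\frac N{\log t},\quad L=t^{1-2\gamma/3},\quad b_0=\Big\lfloor\frac t{\log t}\Big\rfloor,\quad\delta=t^{-\gamma/3}.\tag{17}$$

Then $N_0\ll N_1\ll N\ll L\ll b_0$ and $\delta^2=L/t$. Fix an integer $M\ge3m/\gamma$. Fix also a degree $d$: either $d=1$, or $d\ge3$ with every source taking more than $d$ values.

### 7.1. The batch estimator

Choose time intervals $\mathcal B_{-1},\mathcal B_0$ of length $b_0$, and $\mathcal B_1,\dots,\mathcal B_M$ of common length $b\sim t/M$. Separate them from each other and from the ends of the record by gaps of length at least $5b_0$. For large $t$, the statistics attached to an interval use only observations within distance $b_0$ of it.

*Step 1.* On $\mathcal B_{-1}$, compute the sample cumulants $\hat T$ with lags up to $N_0$, setting the others to zero. Put $W^0=[\Phi_2(\hat T)]_{N_0}$. In this section $y=W^0x$ denotes the preliminary output.

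*Step 2.* If $d\ge3$, solve (6) with the empirical distribution of $y_i$ on $\mathcal B_0$. This gives $\hat\varphi_i$ and $\hat J_i$, and Lemma 1 gives weights $\hat c_{ij}$. If $d=1$, take $\hat\varphi_i(y)=y$, $\hat J_i=1$ and $\hat c_{ij}(u)=(1-u)\mathbf 1/2$.

*Step 3.* For $1\le a\le M$, compute

$$\begin{aligned}D^a_p&=\frac1b\sum_{k\in\mathcal B_a}y(k)y(k-p)^{\rm T}-1_{\{p=0\}}I&&(0\le p\le L),\\ F^a_p&=\frac1b\sum_{k\in\mathcal B_a}\hat\varphi(y(k))\,y(k-p)^{\rm T}&&(|p|\le N).\end{aligned}\tag{18}$$

Set $D^a_{-p}=(D^a_p)^{\rm T}$. For $(i,j)\in\mathcal P$, put

$$U^a_{p,ij}=\begin{cases}D^a_{p,ij},&|p|\le N_1,\\ (F^a_{p,ij},\,F^a_{-p,ji})\,\hat c_{ij}(u_p),&N_1<|p|\le N.\end{cases}\tag{19}$$

All other coefficients are zero. Both $D^a$ and $U^a$ are Hermitian.

*Step 4.* Output $\hat W=PW^0$, with $P$ from Lemma 4. Output zero instead if the gain exceeds $2K$ or if Step 2 is undefined.

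### 7.2. Performance with independent records

We first suppose that each interval, together with its margins, is taken from a separate independent copy of the process (1). Call the resulting estimator $\tilde W$. Let $E'$ denote conditional expectation given the records used in Steps 1 and 2. Put

$$\Theta=W^0H-I,\qquad D=(I+\Theta)(I+\Theta)^*-I,\qquad\mu_i=E'[\hat\varphi_i(y_i(k))]\quad(k\in\mathcal B_1).$$

Distances between polynomials are measured through their coefficients.

**Lemma 5.** *We have $\mu_i\prec t^{-1/2}$. For some $\sigma_0>0$, the event $\Omega$ on which*

$$\begin{gathered}\|\Theta\|_2\le t^{-\gamma/2-\sigma_0},\qquad\|W^0-H^{-1}\|_1+\|\Theta\|_1\le\delta,\\ |\hat\varphi_i-\varphi_{i,d}|+|\hat J_i-J_{i,d}|\le\delta,\qquad|\mu_i|\le N^{-1/2}\qquad\text{for all }i\end{gathered}\tag{20}$$

*has a negligible complement.*

**Proof.** There are $O(N_0^3)$ sample cumulants, each with error $\prec t^{-1/2}$ by Lemma 2. Since $m\ge2$, we have $1/2\ge\gamma/2+1/\beta$. Lemma 3 and (3) therefore give

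$$\|W^0-H^{-1}\|_2\prec N_0^{3/2}t^{-1/2}+N_0^{-\beta}\le t^{-\gamma/2-1/(10\beta)}+t^{-3\gamma/5}.$$

Since $\beta>2$, we have $N_0^{1/2}\le t^{3\gamma/20}$, and hence

$$\|W^0-H^{-1}\|_1\le CN_0^{1/2}\big(\|W^0-H^{-1}\|_2+N_0^{-\beta}\big)\prec t^{-7\gamma/20}.$$

Multiplication by $H$ gives the same bounds for $\Theta$. As $7/20>1/3$, the first line of (20) follows.

The remaining assertions are trivial for $d=1$. For $d\ge3$, condition on $W^0$. The sample moments of $y_i$ on $\mathcal B_0$ differ from their means by $\prec t^{-1/2}$. These means differ from the moments of $s_i$ by $O(\|\Theta\|_1)$. The solution of (6) is a smooth function of the moments near their true values, which gives the bounds on $\hat\varphi_i$ and $\hat J_i$. The empirical mean of $\hat\varphi_i(y_i)$ on $\mathcal B_0$ is zero by (6). Comparing sample moments with their means once more gives $\mu_i\prec t^{-1/2}$. □

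**Lemma 6.** *On $\Omega$ we have $E'D^1=[D]_L$ and $\|E'D^1\|_1+\|E'U^1\|_1=O(\delta)$. Moreover,*

$$\|D-[D]_L\|_2=o(\varepsilon),\qquad\|D-E'U^1\|_{\mathcal P}\le(1+o(1))\,\varepsilon.\tag{21}$$

**Proof.** The first identity follows from (18). We next bound the tail of $\Theta$. For $|p|>N_1/2$,

$$\Theta_p=\sum_{|p'|\le N_0}W^0_{p'}H_{p-p'},\qquad |p|^\beta=|p-p'|^\beta\big(1+O(N_0/N_1)\big).$$

Since $W^0H^{(\beta)}=(I+\Theta)H^{-1}H^{(\beta)}$, it follows that

$$\Big(\sum_{|p|>N_1/2}|p|^{2\beta}|\Theta_p|^2\Big)^{1/2}\le\|W^0H^{(\beta)}\|_2+C\frac{N_0}{N_1}\|W^0\|_1\|H^{(\beta)}\|_2\le R+o(1).\tag{22}$$

Define a filter $B$ by $(I+B)_{p,il}=E'[\hat\varphi_i(y_i(k))\,s_l(k-p)]$. For $(p,l)\ne(0,i)$, write $y_i(k)=y'+\Theta_{p,il}s_l(k-p)$. The variable $y'$ is independent of $s_l(k-p)$ and equals $s_i(k)+O(\delta)$ in every moment norm. Expanding the polynomial $\hat\varphi_i$ at $y'$ and using (7), we get

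$$B_{p,il}=\Theta_{p,il}\big(J_{i,d}+O(\delta)\big).$$

Also $B_{0,ii}=O(\delta)$ by (7). Thus $\|B\|_1=O(\delta)$.

Expanding $y(k-p)$ in the sources gives $E'F^1=[(I+B)(I+\Theta)^*]_N$. This proves the bounds in $\|\cdot\|_1$. It also gives, for $p\ne0$ and, in the first formula, $|p|\le N$,

$$E'F^1_p=B_p+\Theta_{-p}^{\rm T}+(B\Theta^*)_p,\qquad D_p=\Theta_p+\Theta_{-p}^{\rm T}+(\Theta\Theta^*)_p.\tag{23}$$

In each term of a convolution at lag $p$, one factor has lag at least $|p|/2$ in modulus. By (22) and Young's inequality, the two product terms in (23) have norm $O(\delta N_1^{-\beta})=o(\varepsilon)$ over $|p|>N_1$. The same argument gives $\|D-[D]_L\|_2=O(L^{-\beta})=o(\varepsilon)$.

Fix $(i,j)\in\mathcal P$ and put $\theta=(\Theta_{p,ij},\Theta_{-p,ji})^{\rm T}$. Form $\mathcal J$ and $c=c_{ij}(u_p)$ from $J_{i,d},J_{j,d}$, so that $\hat c=c+O(\delta)$. By (23), up to errors of total norm $O(\delta N_1^{-\beta})$,

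$$(D-E'U^1)_{p,ij}=\begin{cases}0,&|p|\le N_1,\\(\mathbf 1-\mathcal Jc)^{\rm T}\theta,&N_1<|p|\le N,\\\mathbf 1^{\rm T}\theta,&|p|>N.\end{cases}$$

By (8), the last two expressions are at most $\sqrt2u_p|\theta|$ in modulus. Their squares sum to at most $4\sum_{|p|>N_1}u_p^2|\Theta_p|^2$. By (22), this is at most $(1+o(1))\,4R^2N^{-2\beta}=(1+o(1))\varepsilon^2$. □

**Lemma 7.** *On $\Omega$, for all $q\ge2$ and $\sigma>0$,*

$$E'[\rho^q]=O\big((t^\sigma\delta)^q\big),\qquad E'\|\bar U\|_2^2=(4\Gamma_d+o(1))\,N/t.\tag{24}$$

**Proof.** Fix $z$ on the unit circle. Each entry of $D^1(z)-E'D^1(z)$ or $U^1(z)-E'U^1(z)$ is a sum of a bounded number of forms of two kinds. The first kind is a centered quadratic form in the processes $y_j$ and $\hat\varphi_i(y_i)-\mu_i$, with $O(bL)$ weights of size $O(1/b)$. The second is a linear form in $y_j$, with $O(b)$ weights of size $O(N|\mu_i|/b)$. In both cases $|w|=O(\delta)$. Lemma 2, (13) and the bounds on the means in Lemma 6 prove the first assertion.

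Next, (20) and (21) give $\|E'U^1\|_2\le\|D\|_2+O(\varepsilon)=o(\sqrt{N/t})$. It remains to sum the variances. Each entry with $|p|\le N_1$ has variance $O(1/b)$, so these entries contribute $o(N/t)$.

Let $N_1<|p|\le N$. The Volterra process

$$\hat\varphi_i(y_i(k))\,y_j(k-p)-\varphi_{i,d}(s_i(k))\,s_j(k-p)$$

has norm $O(\delta)$. Replacing $(\hat\varphi_i,y)$ by $(\varphi_{i,d},s)$ therefore changes the centered variable $F^1_{p,ij}$ by $O(\delta b^{-1/2})$ in $\|\cdot\|_{(2)}$. After this replacement, two summands are uncorrelated unless they involve the same two source samples. By (7), the pair $(F^1_{p,ij},F^1_{-p,ji})$ then has covariance $b^{-1}(\mathcal J+O(N/b))$.

Hence $\bar U_{p,ij}$ has conditional variance $(v_{ij}(u_p)+o(1))/(Mb)$, uniformly in $p$. Since $Mb\sim t$, summing over both signs of $p$ and using (10) proves the second assertion. □

### 7.3. Performance with one record

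**Lemma 8.** *The estimators $\hat W$ and $\tilde W$ can be coupled so that $E\|\hat W-\tilde W\|_2^2=o(\varepsilon^2)$.*

The proof is given in Appendix A.3.

**Theorem 2.** *Assume (A), and let $2\le m<\beta$ and $\varepsilon=\varepsilon_0t^{-m}$. Let $d=1$, or let $d\ge3$ with every source taking more than $d$ values. The estimator of Section 7.1 does not depend on the source distributions, and uniformly over $H\in\mathcal H$,*

$$V(H)\le(1+o(1))\,\varepsilon,\qquad\mathrm{ISI}(H)=\frac{\Gamma_d+o(1)}t\Big(\frac{2R}\varepsilon\Big)^{1/\beta}.$$

**Proof.** The gains are bounded, so by Lemma 8 the values of $V$ and $\mathrm{ISI}^{1/2}$ for $\hat W$ and $\tilde W$ differ by $o(\varepsilon)$. Since $\varepsilon=o(\sqrt{N/t})$, it suffices to treat $\tilde W$.

The complement of $\Omega$ is negligible. On $\Omega$, (24) shows that $\|P\|_\infty$ has bounded conditional moments and that replacement by zero in Step 4 is negligible. We may therefore work on $\Omega$, with $G=P(I+\Theta)$.

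Split $D$ into $[D]_L$ and its tail. The tail contributes at most $E'\|P\|_\infty^2\,\|D-[D]_L\|_2=o(\varepsilon)$ to $E'[GG^*]$. The remainder in Lemma 4 is $O((t^\sigma\delta)^{M+1})$, which is $o(\varepsilon)$ for small $\sigma$ by the choice of $M$. Hence

$$\big\|E'[GG^*]-I-(D-E'U^1)\big\|_2=o(\varepsilon).$$

Together with (21), this proves the bound on $V$.

For the interference, write

$$G-I=-\tfrac12\bar U+\Theta+\big(P-I+\tfrac12\bar U\big)+(P-I)\Theta.$$

The last two terms are $O(t^{2\sigma}\delta^2)$ in root mean square. Both this quantity, for small $\sigma$, and $\|\Theta\|_2$ are $o(\sqrt{N/t})$. The result follows from (24). □

## 8. Limits of superefficiency

We now assume (B) and perturb the identity channel at one pair of lags. Let $e_i$ be the coordinate vectors. For $1\le p\le t$ and $\theta\in\mathbb R^2$, put

$$H_\theta(z)=I+\theta_1e_ie_j^{\rm T}z^{-p}+\theta_2e_je_i^{\rm T}z^{p},$$

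and denote the corresponding expectation by $E_\theta$. The vector

$$\ell_{p,ij}=\sum_{k=1}^{t+p}\begin{pmatrix}\varphi_i(s_i(k))\,s_j(k-p)\\\varphi_j(s_j(k-p))\,s_i(k)\end{pmatrix}\tag{25}$$

has mean zero and covariance $(t+p)\mathcal J$. In this section $\mathcal J$, $c_{ij}$ and $v_{ij}$ are formed from the Fisher informations.

**Lemma 9.** *If $Y$ is a function of the record, $|Y|\le1$ and $|\theta|\le1/4$, then uniformly in $p$,*

$$E_\theta Y=E_0Y+\theta^{\rm T}E_0[Y\ell_{p,ij}]+O(t|\theta|^2).\tag{26}$$

**Proof.** Collect the source samples with times in $[1-p,t+p]$ into a vector $s$. Let $A$ be the matrix with entries $\theta_1$ at $((i,k),(j,k-p))$ and $\theta_2$ at the transposed positions, for $1\le k\le t+p$. Under $H_\theta$, the record is a subvector of $(I+A)s$.

For $0\le h\le1$, let $f_h$ be the density of $(I+hA)s$, and put $C_h=(I+hA)^{-1}A$. At the point $(I+hA)s$, differentiation gives

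$$\partial_h\log f_h=\varphi(s)^{\rm T}C_hs-\operatorname{tr}C_h,$$

$$\partial_h^2\log f_h=-\sum_\alpha\varphi_\alpha'(s_\alpha)(C_hs)_\alpha^2-2\varphi(s)^{\rm T}C_h^2s+\operatorname{tr}C_h^2 ,$$

where $\alpha$ runs over the samples. At $h=0$, the first expression equals $\theta^{\rm T}\ell_{p,ij}$.

The matrix $C_h$ has $O(t)$ rows, each with absolute sum $O(|\theta|)$. The second expression thus has mean modulus $O(t|\theta|^2)$. The centered terms $\varphi_\alpha(s_\alpha)s_{\alpha'}-1_{\{\alpha=\alpha'\}}$ are uncorrelated for different unordered pairs $\{\alpha,\alpha'\}$. The first expression therefore has second moment $O(|C_h|^2)=O(t|\theta|^2)$. Hence $\int|\partial_h^2f_h|=O(t|\theta|^2)$, and Taylor's formula gives (26). □

**Theorem 3.** *Assume (A) and (B). Let $\beta>1$, and suppose that $\mathcal C$ contains a neighborhood of $I$. The following statements hold for every estimator of bounded gain, even one that knows the source distributions.*

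*(a) If $2\le m<\beta$, $\varepsilon=\varepsilon_0t^{-m}$ and $\sup_{\mathcal H}V\le(1+o(1))\varepsilon$, then*

$$\mathrm{ISI}(I)\ge\frac{\Gamma_\infty-o(1)}t\Big(\frac{2R}\varepsilon\Big)^{1/\beta}.$$

*(b) If $\sup_{\mathcal H}V=O(t^{-\beta})$, then $\liminf_{t\to\infty}\mathrm{ISI}(I)>0$.*

**Proof.** In case (b), put $\varepsilon=\varepsilon_0t^{-\beta}$, with $\varepsilon_0\ge2R$ so large that $V\le\varepsilon$. In both cases define $N$ and $u_p$ by (16). Then $N\le t$ for large $t$, and $t\varepsilon(\log t)^\beta\to0$.

Let $Z=\hat W-I$ and $\mathcal E=E_0\|Z\|_2^2=\mathrm{ISI}(I)$. Suppose that the assertion fails, and pass to a subsequence. We may then assume that $\mathcal E=O(N/t)$ in case (a), and that $\mathcal E\to0$ in both cases.

Take $(i,j)\in\mathcal P$, $N/\log t<p\le N$, and any $\theta$ with $|\theta|=(1-1/\log t)Rp^{-\beta}$. Then $t|\theta|\to0$ uniformly. Since $\|H_\theta^{(\beta)}\|_2=p^\beta|\theta|$ and $\|H_\theta^{-1}\|_\infty=1+O(|\theta|)$, we have $H_\theta\in\mathcal H$ for large $t$. At this channel,

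$$S=E_\theta[\hat W\hat W^*]+E_\theta[\hat W(H_\theta H_\theta^*-I)\hat W^*].$$

Lemma 9 gives $E_\theta\|Z\|_2=o(1)$. The $(p,ij)$ coefficient of the second term is therefore $\mathbf 1^{\rm T}\theta+o(|\theta|)$. Put

$$g_{p,ij}=-E_0\big[(\hat W\hat W^*)_{p,ij}\,\ell_{p,ij}\big].$$

Applying Lemma 9 to the first term, we obtain

$$S_{p,ij}=E_0(\hat W\hat W^*)_{p,ij}+(\mathbf 1-g_{p,ij})^{\rm T}\theta+o(|\theta|).$$

The coefficient $S_{p,ij}=S_{-p,ji}$ occurs twice in (5), so its modulus is at most $(1+o(1))\varepsilon/\sqrt2$. Subtract the equations for $\theta$ and $-\theta$, and choose $\theta$ parallel to $\mathbf 1-g_{p,ij}$. This gives $|\mathbf 1-g_{p,ij}|\le\sqrt2u_p+o(1)$. By (8), uniformly in $p$,

$$c_{ij}(u_p)^{\rm T}g_{p,ij}\ge v_{ij}(u_p)-o(1).\tag{27}$$

Define a Hermitian filter $\Lambda$ by $\Lambda_{p,ij}=\Lambda_{-p,ji}=c_{ij}(u_p)^{\rm T}\ell_{p,ij}$ for these indices, with all other coefficients zero. Let $\Sigma$ be the sum of $v_{ij}(u_p)$ over the same positive lags and pairs. Then

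$$\Sigma=(2\Gamma_\infty+o(1))N,\qquad E_0\|\Lambda\|_2^2\le2(t+N)\Sigma.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_2$. Summing (27) yields

$$\Sigma-o(N)\le-\tfrac12E_0\langle Z+Z^*+ZZ^*,\Lambda\rangle\le\sqrt{2(t+N)\Sigma\,\mathcal E}+\tfrac12E_0|\langle ZZ^*,\Lambda\rangle|.\tag{28}$$

In case (b), bounded gain gives $\|ZZ^*\|_2\le C\|Z\|_2$. Since $N$ is proportional to $t$, the right side of (28) is $O(N\sqrt{\mathcal E})=o(N)$. This contradicts $\Gamma_\infty>0$.

In case (a), use $|\langle ZZ^*,\Lambda\rangle|\le\|Z\|_2^2\|\Lambda\|_\infty$. The entries of $\Lambda(z)$ are sums of a bounded number of centered quadratic forms with $|w|^2=O(tN)$. By Lemma 2, (13) and the boundedness of $Z$, for small $\sigma$,

$$E_0\big[\|Z\|_2^2\|\Lambda\|_\infty\big]\le t^\sigma\sqrt{tN}\,\mathcal E+O(1)=o(N).$$

Since $N=o(t)$, (28) now gives $\mathcal E\ge(1-o(1))\Sigma/(2t)=(\Gamma_\infty-o(1))N/t$. This contradicts the choice of the subsequence. □

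Theorems 2 and 3, together with $\Gamma_d\to\Gamma_\infty$, give the following result.

**Corollary 1.** *Under the assumptions of Theorem 3, an estimator that is superefficient of order $m\ge2$ on $\mathcal H$ exists if and only if $m<\beta$. In that case, with $\varepsilon=\varepsilon_0t^{-m}$,*

$$\inf_{\hat W}\ \limsup_{t\to\infty}\ t\Big(\frac\varepsilon{2R}\Big)^{1/\beta}\sup_{H\in\mathcal H}\mathrm{ISI}(H)=\Gamma_\infty,\tag{29}$$

*where the infimum is over estimators of bounded gain with $\sup_{\mathcal H}V\le(1+o(1))\varepsilon$. The value is the same whether or not the source distributions are known.*

In particular, the rate $t^{-2}$ is attainable at all lags exactly when $\beta>2$. If all sources have Fisher information $J$, then (11) gives $\Gamma_\infty=2\Gamma_1/(J+1)$. The factor $2/(J+1)$ measures the benefit of using score functions instead of sample covariances in (19).

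## 9. Conclusion

Superefficiency in blind deconvolution extends beyond order two and beyond lag zero. Under (A), FIR channels admit every order at all lags, with interference $O(1/t)$. For channels of infinite length, under the conditions of Theorem 3, the smoothness of the channel limits the order, and (29) gives the exact interference required by each attainable order $m\ge2$.

The results concern batch estimation with a known channel class. The preliminary estimator uses a Lipschitz extension, and we make no claim about its computational cost. The on-line natural gradient algorithm of [19] is not analyzed here.

## Appendix A

### A.1. Proof of Lemma 2

By Minkowski's inequality, it suffices to treat centered monomials $\xi,\zeta$, with constants independent of their lags. Each $\xi(k)$ or $\zeta(k)$ shares a source sample with only a bounded number of the other such variables. This proves the first inequality for $q=2$.

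For the second, consider the covariance of $\xi(k)\zeta(l)$ and $\xi(k')\zeta(l')$. It vanishes if the two products share no sample. It also vanishes if $\xi(k')$ or $\zeta(l')$ shares no sample with any of the other three factors. For given $(k,l)$, only a bounded number of pairs $(k',l')$ remain. The covariances are bounded, so the variance is at most $C|w|^2$.

It remains to show that $\|Y\|_{(q)}\le C_q\|Y\|_{(2)}$ for these sums. This is a standard hypercontractive inequality, and we include the argument. Each $Y$ is a finite sum of products of functions of at most $\nu$ distinct samples, with $\nu$ bounded. The functions belong to fixed finite-dimensional spaces with all moments finite. Choose orthonormal bases $1,\psi_1,\psi_2,\dots$ of these spaces, and order the samples $s_\alpha$. Then

$$Y-EY=\sum_\alpha\sum_h\psi_h(s_\alpha)\,Y_{\alpha h},$$

where $Y_{\alpha h}$ depends only on earlier samples and is of the same type as $Y$, with $\nu-1$ in place of $\nu$.

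For martingale differences $X_\alpha$ and $q\ge2$, the inequalities of Burkholder [4] and Minkowski give $\|\sum X_\alpha\|_{(q)}^2\le C_q\sum\|X_\alpha\|_{(q)}^2$. By induction on $\nu$,

$$\|Y-EY\|_{(q)}^2\le C\sum_{\alpha,h}\|Y_{\alpha h}\|_{(q)}^2\le C'\sum_{\alpha,h}\|Y_{\alpha h}\|_{(2)}^2=C'\operatorname{Var}Y.\qquad\square$$

### A.2. Proof of Lemma 3

The second cumulants are the coefficients of $HH^*$. The fourth cumulants are

$$\sum_{l,p}\chi_lH_{p,i_1l}H_{p+p_2,i_2l}H_{p+p_3,i_3l}H_{p+p_4,i_4l}.$$

By Minkowski's inequality, these multilinear expressions are bounded in Euclidean norm when one factor is measured in $\|\cdot\|_2$ and the others in $\|\cdot\|_1$. Thus $T$ is continuous in $(H,\chi)$ for the norm $\|\cdot\|_1$, and

$$|T(H,\chi)-T([H]_{L/2},\chi)|=O(L^{-\beta}).$$

The second array has no entries with a lag exceeding $L$. This proves the assertion about the tail.

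The set $\mathcal K=\{H\in\mathcal C:\|H^{(\beta)}\|_2\le KR\}$ contains $\mathcal H$ and is compact in $\|\cdot\|_1$. We claim that for $H,H'\in\mathcal K$ and all allowed $\chi,\chi'$,

$$\|H-H'\|_2\le C\,|T(H,\chi)-T(H',\chi')|.\tag{A.1}$$

Put $G=H^{-1}H'=I+X$ and $\Delta=|T(G,\chi')-T(I,\chi)|$. Filtering multiplies cumulant spectra by Kronecker products of frequency responses. Parseval's identity therefore gives

$$\Delta\le K^4|T(H',\chi')-T(H,\chi)|.$$

Suppose first that $\|X\|_2\le1/2$. Writing $y$ for the output of $G$, the cumulant of $y_j(p),y_i(0),y_i(0),y_i(0)$ is

$$\chi_i'G_{0,ii}^3G_{p,ji}+\sum_{(p',l)\ne(0,i)}\chi_l'X_{p',il}^3G_{p+p',jl}.$$

The sum has norm $O(\|X\|_2^3)$ as an array in $(p,j)$. For $(p,j)\ne(0,i)$, we have $G_{p,ji}=X_{p,ji}$, and the corresponding entry of $T(I,\chi)$ is zero. The remaining coefficients of $X$ satisfy $(GG^*)_{0,ii}-1=2X_{0,ii}+O(\|X\|_2^2)$. Together these facts give

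$$\|X\|_2\le C(\Delta+\|X\|_2^2).$$

The norms $\|X\|_2$ and $\|H-H'\|_2$ agree up to a factor $K$. Hence (A.1) holds whenever $\|H-H'\|_2$ is below a fixed positive number.

By compactness, it remains to show that $\Delta=0$ implies $H=H'$. We use the classical cumulant argument; compare [6,16]. If $\Delta=0$, then $GG^*=I$, so convolution by $G$ is an orthogonal operator $\mathbf G=(G_{\alpha\alpha'})$ on square-summable sequences. Fix an output sample $\alpha$. The fourth cumulants with two arguments equal to $y_\alpha$ form the operator

$$\mathbf G\,\operatorname{diag}_{\alpha'}\big(\chi'_{\alpha'}G_{\alpha\alpha'}^2\big)\,\mathbf G^{\rm T}.$$

Since $\Delta=0$, this operator has rank one. Each row of $\mathbf G$ therefore has exactly one nonzero entry, which is $\pm1$. So $G$ is a signed permutation with delays, and $H=H'$ by the definition of $\mathcal C$. This proves (A.1).

We also have $\|H^{-1}-H'^{-1}\|_2\le K^2\|H-H'\|_2$. Thus $H$ and $H^{-1}$ are Lipschitz functions of $T(H,\chi)$. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [3, Chapter 1]. It provides $\Phi_1$ and $\Phi_2$. □

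### A.3. Proof of Lemma 8

We use the standard coupling by independent copies of distant samples; see, for example, [9]. For each $a=-1,\dots,M$, replace all source samples at distance more than $2b_0$ from $\mathcal B_a$ by fresh independent copies. Call the resulting sensor process $x^a$. These processes are independent and have the law of $x$. Compute $\tilde W$ from them.

Write $\Delta$ for the change in a quantity when $x$ is replaced by the processes $x^a$. For $k$ within distance $b_0$ of $\mathcal B_a$, the difference $\Delta x(k)$ is a sum of independent centered terms with coefficients $H_p$, $|p|>b_0$. By (3) and Burkholder's inequality, $\Delta x(k)\prec t^{-\beta}$. Also $x(k)\prec1$. Put

$$\tau=N_0^2t^{-\beta}.$$

Since $m=\beta-\beta\gamma$ and $\beta>2$, we have $\tau=O(\varepsilon t^{-\gamma})$.

Each of the $O(N_0^3)$ sample cumulants changes by $\prec t^{-\beta}$. Lemma 3 gives $\|\Delta W^0\|_2\prec N_0^{3/2}t^{-\beta}$, so $\|\Delta W^0\|_1\prec\tau$. It follows that $\Delta y(k)\prec\tau$ at all times used. By Lemma 5, outside a negligible event both versions of Step 2 take place where its outputs are Lipschitz functions of the sample moments. Hence $\hat\varphi$, $\hat c$ and $\hat\varphi(y(k))$ also change by $\prec\tau$.

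Now write $F^a=b^{-1}[Y_1Y_2^*]_N$, where

$$Y_1(z)=\sum_{k\in\mathcal B_a}\hat\varphi(y(k))z^{-k},\qquad Y_2(z)=\sum_{\operatorname{dist}(k,\mathcal B_a)\le L}y(k)z^{-k}.$$

For the independent records, Lemma 2, (13) and $\mu_i\prec t^{-1/2}$ give $\|Y_h\|_\infty\prec\sqrt t$ for $h=1,2$. The preceding paragraph gives

$$\|\Delta Y_h\|_2\prec\sqrt t\,\tau,\qquad\|\Delta Y_h\|_\infty\prec t\tau=O(1/t).$$

Therefore $\|F^a\|_2\prec1$ and $\|\Delta F^a\|_2\prec\tau$. The same argument gives $\|\Delta D^a\|_2\prec\tau$, and then (19) gives $\|\Delta U^a\|_2\prec\tau$.

These filters have $O(L)$ coefficients, so their gains change by $\prec\sqrt L\,\tau$. By Lemma 7, outside a negligible event all arguments of $P$ have gain $o(1)$ in both versions. In particular, neither version is replaced by zero in Step 4. Telescoping each word of $P$ gives

$$\|\hat W-\tilde W\|_2\prec\tau.$$

Both estimators have bounded gain and $\tau=O(\varepsilon t^{-\gamma})$, so the lemma follows. □
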